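\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,enumerate,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newcommand{\al}{\alpha}
\newcommand{\bt}{\beta}
\newcommand{\Gm}{\Gamma}
\newcommand{\dl}{\delta}
\newcommand{\Dl}{\Delta}
\newcommand{\ep}{\varepsilon}
\newcommand{\ld}{\lambda}
\newcommand{\Ld}{\Lambda}
\newcommand{\om}{\omega}
\newcommand{\kp}{\kappa}
\newcommand{\vt}{\vartheta}
\newcommand{\q}{\quad}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Cp}{\mathbb{C}^+}
\newcommand{\bp}{\boxplus}
\newcommand{\sumn}{\sum_{j=1}^n}
\newcommand{\dtv}{d_{\rm TV}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{The cost of truncation in total variation\\ for sums of free random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
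\maketitle

\begin{abstract}
We ask how far the law of a free sum moves in total variation when a total mass $\Gm$ of the summands is moved, for instance by truncation. For classical sums the distance is at most $\Gm$. For centered free summands whose Lindeberg fraction at level $1/12$ is at most $1/4$, we show that the largest possible distance is of order $(\Gm\log(1/\Gm))^{1/2}$. The order becomes $(\Gm\log(1/\Gm))^{p/(p+2)}$ if, in addition, the $p$th Lyapunov fraction is at most one ($p\ge2$), and $\Gm\log(1/\Gm)$ if the summands are identically distributed both before and after the change. Each order is attained by truncations. The upper bounds follow from an inequality that requires a nondegeneracy condition but no moments. Without control of the tails, the distance need not tend to zero with $\Gm$, even for identically distributed summands.
\end{abstract}

\section{Introduction}

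Truncation is the usual way to remove moment assumptions from a limit theorem. For independent random variables, the original and the truncated sums agree outside an event whose probability is at most the total truncated mass. Their laws are therefore close in total variation. Free random variables admit no such coupling.

Maejima and Sakuma \cite{MS23} showed that truncation still works in the free central limit theorem if the error is measured in the Kolmogorov distance. They used it to extend an estimate of Chistyakov and G\"otze \cite{CG08} to summands without third moments. After further progress by Neufeld \cite{N24,N25}, they used it again in \cite{MS26} to prove the free Berry--Esseen inequality in its classical form. The purpose of this paper is to find out what their truncation costs in total variation.

Closeness of the densities of two free convolutions has been studied before. Kargin \cite{K13} bounded their difference at a point by the L\'evy distances between the summands, under a smoothness condition at that point. Bao, Erd\H os and Schnelli \cite{BES16} proved stability on compact parts of the regular bulk. The constants in these results depend on the reference measures and on the part of the line considered. Belinschi, Bercovici and Ho \cite{BBH} obtained qualitative continuity of subordination functions up to the real axis. To our knowledge, no uniform modulus of continuity in total variation was known.

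Let $\mathcal P(\R)$ be the set of probability measures on $\R$, let $\mu_w$ be the standard semicircle law, and let $\Dl$ be the Kolmogorov distance. Put $\dtv(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$, where $E$ runs over Borel sets. For $\mu_j,\nu_j\in\mathcal P(\R)$, $1\le j\le n$, write
$$
\Gm_n=\sumn\dtv(\mu_j,\nu_j),\qquad
\Gm_n^*=\Gm_n\log\frac1{\Gm_n},\qquad
\mathcal V_n=\dtv\big(\bp_{j=1}^n\mu_j,\ \bp_{j=1}^n\nu_j\big).
$$
The \emph{truncation} of $\mu_j$ to an interval $I_j\ni0$ is obtained by moving the mass of $I_j^c$ to $0$. If the $\nu_j$ are truncations, then $\Gm_n=\sum_j\mu_j(I_j^c)$, as in \cite{MS23}. The argument there rests on the following inequality.

\begin{prop}[Proposition 4.13 in \cite{BV93}]\label{BV}
$\Dl(\bp_{j=1}^n\mu_j,\bp_{j=1}^n\nu_j)\le\sumn\Dl(\mu_j,\nu_j)\le\Gm_n$.
\end{prop}

Our problem is to bound $\mathcal V_n$ in terms of $\Gm_n$. When the $\mu_j$ are centered and $B_n^2=\sum_j\int x^2\mu_j(dx)\in(0,\infty)$, let
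$$
\Ld_n(\ep)=\frac1{B_n^2}\sumn\int_{|x|>\ep B_n}x^2\mu_j(dx),\qquad
L_{p,n}=\frac1{B_n^p}\sumn\int|x|^p\mu_j(dx).
$$
Suppose that $\Ld_n(1/12)\le1/4$, which holds for large $n$ under the Lindeberg condition. We show that the worst case of $\mathcal V_n$, as $\Gm_n\to0$, has exactly the following order.
\begin{center}
\begin{tabular}{l|c}
additional assumption & order of $\mathcal V_n$\\ \hline
none & $(\Gm_n^*)^{1/2}$\\
$L_{p,n}\le1$ for a fixed $p\ge2$ & $(\Gm_n^*)^{p/(p+2)}$\\
$\mu_1=\dots=\mu_n$ and $\nu_1=\dots=\nu_n$ & $\Gm_n^*$
\end{tabular}
\end{center}
Thus the classical bound fails by a logarithm for identical summands and by a power for general ones. With third moments, the exponent is $3/5$.

In Section 2 we estimate the length of the curves traced by the subordination functions of two arbitrary measures. Section 3 turns this into a bound for $\mathcal V_n$ under a nondegeneracy condition and without moments. The upper bounds in the table are derived in Section 4. Section 5 gives the matching lower bounds, and an example in which $\Gm_n\to0$ while $\mathcal V_n$ stays bounded below. The letters $C$ and $c$ denote positive absolute constants whose values may change, and the constants in $O(\cdot)$ are also absolute.

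\section{A length estimate for subordination functions}

Write $z=x+iy$ for a point of the upper half-plane $\Cp$. For $\mu\in\mathcal P(\R)$ let $G_\mu(w)=\int(w-s)^{-1}\mu(ds)$ and $F_\mu=1/G_\mu$. The functions $F_\mu$ are exactly those for which
$$
h_\mu(w):=F_\mu(w)-w=c_\mu+\int\Big(\frac1{s-w}-\frac s{1+s^2}\Big)\tau_\mu(ds),
$$
where $c_\mu\in\R$ and $\tau_\mu$ is a positive measure integrating $(1+s^2)^{-1}$; see \cite{BV93}. Put $b_\mu(w)=\im h_\mu(w)/\im w=\int|s-w|^{-2}\tau_\mu(ds)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
|h_\mu(w)-h_\mu(w')|\le\sqrt{b_\mu(w)b_\mu(w')}\,|w-w'|,\qquad |h_\mu'|\le b_\mu.
\end{equation}

Let $\mu_1,\mu_2\in\mathcal P(\R)$ and $h_j=h_{\mu_j}$. Let $\om_1,\om_2:\Cp\to\Cp$ be analytic functions with
\begin{equation}\label{sub}
\om_1=z+h_2(\om_2),\qquad \om_2=z+h_1(\om_1).
\end{equation}
Then $F:=\om_1+\om_2-z=F_{\mu_1}(\om_1)=F_{\mu_2}(\om_2)$. Put
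$$
y_j=\im\om_j,\qquad Y=\frac{y_1y_2}{y_1+y_2},\qquad \ld_j=\frac Y{y_j},\qquad
\vt_1=1-\frac{y_1}{\im F}=\frac{b_{\mu_1}(\om_1)}{1+b_{\mu_1}(\om_1)}.
$$
We have $y\le y_j\le\im F$, $\ld_1+\ld_2=1$ and $\vt_1\le\ld_1\le y_2/\im F$.

\begin{thm}\label{length}
Let $R>0$ satisfy $\im F(iR)\le8R$. For $0<\eta\le R$, $t\in\R$ and $r>0$, let $E=\{x\in[-R,R]:|\om_1(x+i\eta)-t|\le r\}$. Then
$$
\int_E\max\{\ld_1(x+i\eta),\vt_1(iR)\}\,|\om_1'(x+i\eta)|\,dx\le Cr.
$$
\end{thm}

For a single fixed point equation, estimates of this kind are related to hyperbolic convexity; see \cite{S07,F83}. For the system \eqref{sub}, $\om_1$ need not be injective, and we argue differently. The last part of Step 2 below is a form of a known two-weight inequality from the theory of rank one perturbations \cite{LT09}. We include its short proof.

\medskip
{\it Proof.}
{\it Step 1: the weights.} Define the positive semidefinite kernels
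$$
K_j(z,z')=\int\frac{\tau_{\mu_j}(ds)}{(s-\om_j(z))(s-\overline{\om_j(z')})}
=\frac{h_j(\om_j(z))-\overline{h_j(\om_j(z'))}}{\om_j(z)-\overline{\om_j(z')}},\qquad K=K_1K_2.
$$
Subtracting the conjugate of \eqref{sub} at $z'$ from \eqref{sub} at $z$, we get
\begin{equation}\label{kernel}
\frac{1-K(z,z')}{z-\overline{z'}}=\frac{1+K_2(z,z')}{\om_1(z)-\overline{\om_1(z')}}.
\end{equation}
In particular $1-K(z,z)\ge y/y_1>0$. Put
$$
A=h_1'(\om_1)h_2'(\om_2),\qquad \kp=\frac1{1-A}.
$$
Since $|A|\le K(z,z)$, we have $|\kp|\le y_1/y$ and $2\re\kp-1=(1-|A|^2)|\kp|^2>0$.

Let $z_0=iR$, $w_j=\om_j(z_0)$, $w_*=t+ir$ and
$$
\ell(z)=1+K_2(z,z_0)=\frac{F(z)-\overline{F(z_0)}}{\om_2(z)-\bar w_2}.
$$
We have $R\le\im w_j\le\im F(z_0)\le8R$. Hence $\ell(z_0)\le8$, $K(z_0,z_0)\le7/8$ and $|K(z,z_0)|\le\sqrt{7/8}$. On the rectangle $\mathcal R=\{|x|\le R,\ \eta\le y\le R\}$, \eqref{kernel} therefore gives $|\om_1-\bar w_1|\le CR|\ell|$. On $\mathcal R$ we use the weights
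\begin{equation}\label{W}
W=\frac{|\om_1-\bar w_1|^2}{R^2|\om_1-\bar w_*|^2}\le\frac{C|\ell|^2}{|\om_1-\bar w_*|^2},\qquad
V=\Big(\frac{y_1}{|\om_1-\bar w_1|}+\frac{y_1}{|\om_1-\bar w_*|}\Big)W\le2W.
\end{equation}
Put $v_j=\ld_j\om_j'$. Since $Y|\om_1'|=y_1|v_1|$,
\begin{equation}\label{gradW}
Y|\nabla W|\le2V|v_1|,\qquad Y|\nabla V|\le CV|v_1|.
\end{equation}
Our goal is the bound $\int_{-R}^R(W|v_1|)(x+i\eta)\,dx\le C/r$.

\medskip
{\it Step 2: the real part of $\kp$.} We claim that
\begin{equation}\label{re}
\int_{-R}^R(W\re\kp)(x+iy)\,dx\le\frac Cr,\qquad\eta\le y\le R.
\end{equation}
Let $k(z,z')=i/(z-\overline{z'})$ be the Szeg\H o kernel, and write $\succeq$ for the positive semidefinite order on kernels. The analytic function
$$
\phi(z)=\frac1{(s_1-\om_1(z))(s_2-\om_2(z))}\in L^2(\tau_{\mu_1}\otimes\tau_{\mu_2})
$$
has norm less than one. Multiplication by $\phi$ is thus a contraction from $H^2$ to vector-valued $H^2$, so the operator kernel $k(z,z')(I-\phi(z)\phi(z')^*)$ is positive. Evaluate it between the vectors $\overline{\phi(z)}$ and $\overline{\phi(z')}$, and note that $\int\phi(z)^2=A(z)$. We obtain $k(z,z')\big(K(z,z')-A(z)\overline{A(z')}\big)\succeq0$.

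We also have
$$
1+K_2(z,z')\succeq\frac{\ell(z)\overline{\ell(z')}}{\ell(z_0)},\qquad
k(w,w')\succeq\frac{2r}{(w-\bar w_*)\overline{(w'-\bar w_*)}},
$$
by taking Schur complements at $z_0$ and $w_*$. Put $g=\frac12\sqrt r\,\ell/(\om_1-\bar w_*)$. Then \eqref{kernel} and the Schur product theorem give
$$
k(z,z')\big(1-A(z)\overline{A(z')}\big)\succeq(1+K_2(z,z'))\,k(\om_1(z),\om_1(z'))\succeq g(z)\overline{g(z')}.
$$

The function $M=i\kp$ maps $\Cp$ to itself, and $M(iy)$ is bounded as $y\to\infty$. If $m$ is its Nevanlinna measure, then
\begin{align*}
\int\frac{m(ds)}{(s-z)(s-\overline{z'})}
&=k(z,z')\big(\kp(z)+\overline{\kp(z')}\big)\\
&=k(z,z')\Big\{1+\kp(z)\overline{\kp(z')}\big(1-A(z)\overline{A(z')}\big)\Big\}
\succeq(Mg)(z)\overline{(Mg)(z')}.
\end{align*}
This domination says that $Mg$ lies in the unit ball of the reproducing kernel space of the left side. That is, $Mg=f_\psi:=\int\psi(s)(s-z)^{-1}m(ds)$ for some $\psi$ with $\|\psi\|_{L^2(m)}\le1$.

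For any real $\psi$ of norm at most one, put $\Phi=\int\psi(s)^2(s-z)^{-1}m(ds)$ and $T=\Phi-f_\psi^2/M$. Expanding the square shows that
$$
\im T(z)=\int\Big|\psi(s)-\frac{f_\psi(z)}{M(z)}\Big|^2\frac{y\,m(ds)}{|s-z|^2}\ge0,
\q\text{and so}\q
\Big|\frac{f_\psi}M\Big|^2\im M\le2\im T+2\im\Phi.
$$
Since $|f_\psi|^2\le\im M/y$, we have $|T(iy)|\le2/y$. Thus $-T$ is the Cauchy transform of a positive measure of mass at most $2$. It follows that $\int_\R|f_\psi/M|^2\im M\,dx\le6\pi$ on each horizontal line. Applying this to the real and imaginary parts of our $\psi$, we get $\int_\R|g|^2\re\kp\,dx\le C$. With \eqref{W}, this proves \eqref{re}.

\medskip
{\it Step 3: counting preimages.} We claim that, for every $w\in\Cp$,
\begin{equation}\label{count}
\sum_{z:\,\om_1(z)=w}\ld_1(z)|\ell(z)|^2\le C.
\end{equation}
Let $\zeta=F_{\mu_1}(w)$. The points $z_l$ in this sum give distinct solutions $a_l=\om_2(z_l)=z_l+h_1(w)$ of $F_{\mu_2}(a_l)=\zeta$. Put $\chi(a,a')=4\im a\im a'/|a-\overline{a'}|^2$, which is one minus the squared pseudohyperbolic distance. Factoring out the Blaschke product of $(F_{\mu_2}-\zeta)/(F_{\mu_2}-\bar\zeta)$ gives Lindel\"of's inequality
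$$
\sum_l\chi(a_l,a)\le-\sum_l\log(1-\chi(a_l,a))\le-\log\big(1-\chi(\zeta,F_{\mu_2}(a))\big),\qquad a\in\Cp.
$$
Letting $a\to i\infty$ along the imaginary axis, we find $\sum_l\im a_l\le\im\zeta$. Moreover, $\ld_1\le y_2/\im F$ implies
$$
\ld_1(z_l)|\ell(z_l)|^2\le8\,\frac{\chi(a_l,w_2)}{\chi(\zeta,F(z_0))}.
$$
If $\chi(\zeta,F(z_0))\le1/2$, then \eqref{count} follows from Lindel\"of's inequality at $a=w_2$. Otherwise $\im\zeta\le8\im F(z_0)\le64R$, and \eqref{count} follows from $\chi(a_l,w_2)\le4\im a_l/R$.

By \eqref{W} and \eqref{count},
\begin{equation}\label{bdry}
YW=y_1\ld_1W\le C/r\q\text{on }\mathcal R.
\end{equation}
Since $|v_1|^2/Y=\ld_1|\om_1'|^2/y_1$, the change of variable $w=\om_1(z)$ also gives
\begin{equation}\label{area}
\iint_{\mathcal R}\frac{V|v_1|^2}Y\,dx\,dy
\le C\iint_{\Cp}\Big(\frac1{|w-\bar w_1|}+\frac1{|w-\bar w_*|}\Big)\frac{d^2w}{|w-\bar w_*|^2}\le\frac Cr.
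\end{equation}
For the term containing $w_1$, use $|w-\bar w_*|\ge r$ on $\{|w-\bar w_1|\le r\}$, and bound the term by $|w-\bar w_1|^{-3}+|w-\bar w_*|^{-3}$ elsewhere.

\medskip
{\it Step 4: differential identities.} For fixed $z$, the self-map $z+h_1$ of $\Cp$ sends $\om_1$ to $\om_2$, and $z+h_2$ sends $\om_2$ to $\om_1$. Define $\al_j$ and $\bt_j$ by
$$
h_1'(\om_1)=\frac{y_2}{y_1}\al_1,\q h_1''(\om_1)=\frac{iy_2}{y_1^2}\bt_1,\q
h_2'(\om_2)=\frac{y_1}{y_2}\al_2,\q h_2''(\om_2)=\frac{iy_1}{y_2^2}\bt_2,
$$
and let $e_j=\al_j(1-\al_j)-\bt_j$. In the disc coordinates $(w-\om_j)/(w-\bar\om_j)$, the two maps have the expansions $\al_j\zeta+e_j\zeta^2+\cdots$. The Schwarz--Pick lemma gives $|\al_j|\le1$ and $|e_j|\le1-|\al_j|^2$. As $A=\al_1\al_2$,
\begin{equation}\label{small}
|e_j|\le1-|A|^2\le\frac2{|\kp|},\qquad|\al_1-\bar\al_2|\le|1-\al_1\al_2|=\frac1{|\kp|}.
\end{equation}
Differentiating \eqref{sub}, we obtain
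\begin{equation}\label{v}
v_1=\ld_1+\al_2v_2,\qquad v_2=\ld_2+\al_1v_1.
\end{equation}
Hence $|v_j|\le|\kp|$, $|v_2|\le1+|v_1|$ and $v_1=\kp Q$, where
$$
Q=\ld_1+\al_2\ld_2=\ld_1(1+h_2'(\om_2)).
$$
Put $q=|Q|\le1$ and $U=q^2|\kp|=q|v_1|$. We compute the derivatives of $\kp$, $Y$ and $Q$.

First, \eqref{v} gives $(1-\al_1)v_1+(1-\al_2)v_2=1$. Therefore
$$
YA'=i(\bt_1\al_2v_1+\bt_2\al_1v_2)=iA+O\big((1-|A|^2)|\kp|\big).
$$
Multiplying by $\kp$ and using $\re\kp>1/2$, we get
\begin{equation}\label{dk}
Y\kp'/\kp=i\kp+O(\re\kp).
\end{equation}
Second, by \eqref{v} and \eqref{small}, $\ld_1v_1+\ld_2v_2=\bar Qv_1+O(1)$. Thus
\begin{equation}\label{dY}
\partial_xY=\im(\ld_1v_1+\ld_2v_2)=q^2\im\kp+O(1).
\end{equation}
Third, $Y|\nabla\log\ld_1|\le|v_1|+|v_2|$ and $Y\ld_1h_2''(\om_2)\om_2'=i\ld_2\bt_2v_2$. So
\begin{equation}\label{gradQ}
Y|\nabla Q|\le C(1+|v_1|),\qquad Y\partial_xQ=i\ld_2\bt_2\al_1v_1+O(1+U).
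\end{equation}
Here $\ld_2\bt_2\al_1=\ld_2(1-\al_2)+O(1/|\kp|)=1-Q+O(1/|\kp|)$, by \eqref{small}. Hence $Y\partial_xQ=i\kp Q+O(1+U)$. The function $q$ is locally Lipschitz, and off its isolated zeros
\begin{equation}\label{dq}
Y\partial_xq=-q\im\kp+O(1+U).
\end{equation}

Let $S=\sin\arg\kp$. Then $S\im\kp=|\kp|+O(\re\kp)$. Taking imaginary parts in \eqref{dk} gives $Y\partial_xS=O(\re\kp)$. Combining these facts with \eqref{dY} and \eqref{dq}, we arrive at
\begin{equation}\label{pot}
U=\partial_x(YS)+O(\re\kp),\qquad|v_1|=-\partial_x(YqS)+O(\re\kp+U).
\end{equation}

\medskip
{\it Step 5: conclusion.} Let $\int$ denote integration in $x$ over the bottom side of $\mathcal R$. Multiply \eqref{pot} by a weight and integrate by parts. The boundary terms are controlled by \eqref{bdry}, the terms with $\re\kp$ by \eqref{re}, and the derivatives of the weights by \eqref{gradW}. This gives
\begin{equation}\label{chain}
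\int W|v_1|\le\frac Cr+C\int WU,\q
\int WU\le\frac Cr+C\int V|v_1|,\q
\int V|v_1|\le\frac Cr+C\int VU.
\end{equation}

It remains to bound $\int VU$. Where $U>1$ we have $|v_1|\ge U>1$. There, by \eqref{dk} and \eqref{gradQ},
$$
Y|\nabla U|\le2|v_1|\,Y|\nabla Q|+q^2Y|\kp'|\le C|v_1|^2.
$$
Together with \eqref{gradW}, this yields $|\partial_y(V(U-1)_+)|\le CV|v_1|^2/Y$ almost everywhere. On the top side of $\mathcal R$ we have $U\le|\kp|\le C$, by $|A(z_0)|\le7/8$ and the Schwarz--Pick lemma. Also $V\le4W\re\kp$. Integrating in $y$ and using \eqref{re} and \eqref{area}, we get $\int VU\le C/r$. By \eqref{chain}, $\int W|v_1|\le C/r$.

Finally, put $\Theta=|\om_1-\bar w_1|^2/(\im w_1)^2\ge1$. On $E$ we have $W|v_1|\ge\Theta\ld_1|\om_1'|/(4r^2)$. Harnack's inequality for $\im h_1$ gives $\Theta\,b_{\mu_1}(\om_1)\ge b_{\mu_1}(w_1)$, and hence $\Theta\vt_1\ge\vt_1(z_0)$. Thus $\Theta\ld_1\ge\max\{\ld_1,\vt_1(z_0)\}$, and the theorem follows. \qed

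\section{A bound that requires no moments}

For $\mu\in\mathcal P(\R)$ and $a>0$, let
$$
D(\mu,a)=\iint\min\Big\{1,\frac{(x-x')^2}{a^2}\Big\}\mu(dx)\mu(dx').
$$
This censored variance is familiar from classical concentration function inequalities. The condition in the next theorem says that the sum is spread out at scale $a$. It forces $n\ge18$; we have not optimized this number.

\begin{thm}\label{main}
Suppose that $\sumn D(\mu_j,a)\ge18$ and $0<\Gm_n\le1/2$. Let $b\in\R$, $R\ge1$ and $I=[b-aR,b+aR]$. Then
\begin{equation}\label{gen}
\mathcal V_n\le4(\bp_{j=1}^n\mu_j)(I^c)+CR^2\,\Gm_n\log\frac1{\Gm_n}.
\end{equation}
If $\mu_1=\dots=\mu_n$ and $\nu_1=\dots=\nu_n$, then
\begin{equation}\label{iid}
\mathcal V_n\le4(\bp_{j=1}^n\mu_j)(I^c)+C\,\Gm_n\log\frac R{\Gm_n}.
\end{equation}
\end{thm}

{\it Proof.}
Applying $x\mapsto(x-b/n)/a$ to all summands, we may take $a=1$ and $b=0$. We may assume that $(\bp_j\mu_j)(I)\ge3/4$ and $\Gm_n\le1/8$, since otherwise the bounds are trivial. For $0\le s\le1$ let $\mu_j^s=(1-s)\mu_j+s\nu_j$ and $\mu^s=\bp_j\mu_j^s$. Then
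$$
\sumn D(\mu_j^s,1)\ge18-2\Gm_n\ge17,\qquad\mu^s(I)\ge\frac34-2\Gm_n\ge\frac12,
$$
where the second bound uses Proposition~\ref{BV}.

Fix $s$, and write $G=G_{\mu^s}$ and $F=1/G$. Since $-\im G(iR)\ge1/(4R)$, we have $|F(iR)|\le4R$. For $J\subset\{1,\dots,n\}$ put $\mu_J=\bp_{j\in J}\mu_j^s$, with $\mu_\emptyset=\dl_0$. By the subordination theorem \cite{B98,BB07}, there is a unique analytic self-map $\om_J$ of $\Cp$ with $F=F_{\mu_J}\circ\om_J$ and $\om_J(iy)\sim iy$. Writing $\om_j=\om_{\{j\}}$, we have
$$
F-\om_J=\sum_{j\in J}(F-\om_j),\qquad F-z=\sumn(F-\om_j).
$$
Thus $\vt_J=1-\im\om_J/\im F$ satisfies $\vt_J=\sum_{j\in J}\vt_j$ and $\sumn\vt_j<1$. Each pair $(\om_J,\om_{J^c})$ solves \eqref{sub}, so Theorem~\ref{length} applies to it.

\medskip
{\it Step 1: nondegeneracy.} Fix $z$. Let $X,X'$ be classically independent with law $\mu_j^s$, and put $Z=F/(\om_j-X)$ and $Z'=F/(\om_j-X')$. Then $\mathbb EZ=1$ and $\mathbb E|Z|^2=\im F/\im\om_j$, so $\mathbb E|Z-1|^2=\vt_j/(1-\vt_j)$. Now $(X-X')/F=1/Z'-1/Z$ and $\min\{1,|1/Z-1|\}\le2|Z-1|$. Hence
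\begin{equation}\label{D}
D(\mu_j^s,|F(z)|)\le\min\Big\{1,\frac{16\vt_j(z)}{1-\vt_j(z)}\Big\}\le17\vt_j(z).
\end{equation}
Summing over $j$ shows that $|F|>1$ on $\Cp$. In particular, $\mu^s$ has a bounded density $f^s$.

Since $D\le1$, we can choose disjoint sets $J_1,J_2,J_3$ with $\sum_{j\in J_l}D(\mu_j^s,1)\ge1$. By \eqref{D} and $|F(iR)|\le4R$,
\begin{equation}\label{groups}
\vt_{J_l}(iR)\ge c/R^2,\qquad l=1,2,3.
\end{equation}

\medskip
{\it Step 2: lengths.} Let $\om=\om_{J_0}$, where $J_0$ is empty or a singleton; thus $\om$ is one of $F,\om_1,\dots,\om_n$. Evaluate all functions at $x+i\eta$, where $0<\eta\le R$. We claim that, for $t\in\R$ and $r>0$,
\begin{equation}\label{carl}
\int_E|\om'|\,dx\le CR^2r,\qquad E=\{x\in I:|\om-t|\le r\}.
\end{equation}
By Theorem~\ref{length}, the part of $E$ where $\vt_{J_0}\ge1/3$ contributes at most $Cr$. The rest is covered by the three sets
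$$
E_l=\{x\in E:\vt_{J_0}<1/3,\ \vt_{J_l}<1/3\}.
$$
On $E_l$ we have $b_{\mu_J}(\om_J)<1/2$ for $J=J_0$ and $J=J_l$. By \eqref{CS}, an increment of $F$ between two points of $E_l$ is, in modulus, between $1/2$ and $3/2$ times the corresponding increment of $\om_J$. The same holds for derivatives. Hence $|\om'|\le3|\om_{J_l}'|$ on $E_l$, and the values of $\om_{J_l}$ on $E_l$ form a set of diameter at most $6r$.

Also $\im\om_{J_l}\le\im F\le\frac32\im\om\le\frac32r$ on $E_l$. So these values lie in a disc of radius $8r$ with real center. Theorem~\ref{length} and \eqref{groups} now give \eqref{carl}.

For identical summands, all $\om_j$ equal one function $\om$, and $\om=z+(n-1)h_{\mu_1^s}(\om)$. Thus $(\om,\om)$ solves \eqref{sub} with $h_1=h_2=(n-1)h_{\mu_1^s}$. For this pair $\ld_1=1/2$ and $\im(2\om-z)\le8R$ at $z=iR$. By Theorem~\ref{length}, \eqref{carl} then holds for $\om_j$ without the factor $R^2$. Put $N=1$ in this case and $N=R^2$ in general.

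By the Schwarz--Pick lemma, $|\om_j'|/|\om_j-t|\le1/y$. Join two points of $I+i\eta$ by going up to height $R$, across, and down. This shows that the oscillation of $\log|\om_j-t|$ on $I+i\eta$ is at most $2+2\log(R/\eta)$. Each dyadic range of $|\om_j-t|$ contributes at most $CN$ to the following integral, and so
\begin{equation}\label{log}
\sup_{t\in\R}\int_I\frac{|\om_j'(x+i\eta)|}{|\om_j(x+i\eta)-t|}\,dx\le CN\log\frac{2R}\eta.
\end{equation}
Next, $|G'|=|F'|/|F|^2$ and $|F|>1$. Summing \eqref{carl} over dyadic ranges of $|F|$ gives $\int_I|G'(x+iy)|\,dx\le CR^2$ for $0<y\le R$. Integrating over $0<y<\eta$, we get
\begin{equation}\label{smooth}
\int_I\Big|f^s(x)+\frac1\pi\im G(x+i\eta)\Big|\,dx\le CR^2\eta.
\end{equation}

\medskip
{\it Step 3: interpolation.} We restore the index $s$ and put $g_j=G_{\nu_j}-G_{\mu_j}$. Then
\begin{equation}\label{duh}
G^1(z)-G^0(z)=\int_0^1\sumn g_j(\om_j^s(z))\,(\om_j^s)'(z)\,ds.
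\end{equation}
This is an integrated form of the formula for infinitesimal free convolution \cite{BS12}. To check it, take $z$ in a small disc far up the imaginary axis. The local inverses $P_j^s$ of $G_{\mu_j^s}$ and $P^s$ of $G^s$ are then available for all $s$. They satisfy $P^s(w)=\sum_jP_j^s(w)-(n-1)/w$ and $\om_j^s=P_j^s\circ G^s$. Implicit differentiation gives $\partial_sP_j^s=-g_j(P_j^s)(P_j^s)'$ and $\partial_sG^s=-(G^s)'\,(\partial_sP^s)(G^s)$. This proves \eqref{duh} on the disc. By normality, $s\mapsto\om_j^s$ is continuous for locally uniform convergence on $\Cp$. Both sides of \eqref{duh} are therefore analytic, and it holds on $\Cp$.

By \eqref{duh}, \eqref{log} and Fubini's theorem,
$$
\int_I|G^1(x+i\eta)-G^0(x+i\eta)|\,dx\le CN\Gm_n\log\frac{2R}\eta.
$$
Take $\eta=\Gm_n/R^2$ and use \eqref{smooth} for $s=0,1$. We obtain
$$
\mathcal V_n=\int_\R(f^0-f^1)_+\,dx\le\mu^0(I^c)+CN\Gm_n\log\frac R{\Gm_n}.
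$$
This gives \eqref{iid}. It also gives \eqref{gen} when $R\le1/\Gm_n$, and \eqref{gen} is trivial otherwise. \qed

\medskip
Some nondegeneracy condition is necessary. Let $\mu_1=(1-\ep)\dl_0+\ep\dl_2$, and let $\mu_2$ be uniform on more than $1/\ep$ points of $[-1,1]$, where $\ep<1/2$. An atom of $\mu_1\bp\mu_2$ requires atoms of $\mu_1$ and $\mu_2$ with total mass greater than one \cite{BV98}, so there is none. Truncation to $[-1,1]$ produces $\dl_0\bp\mu_2=\mu_2$. Thus $\Gm_2=\ep$ and $\mathcal V_2=1$.

\section{Bounds under second and higher moments}

\begin{thm}\label{moments}
Let the $\mu_j$ be centered, with $0<B_n<\infty$ and $\Ld_n(1/12)\le1/4$. Let the $\nu_j\in\mathcal P(\R)$ be arbitrary, subject to $0<\Gm_n\le1/2$. If $p\ge2$ and $L_{p,n}<\infty$, then
\begin{equation}\label{p}
\mathcal V_n\le C\Big(\Gm_n^*+L_{p,n}^{2/(p+2)}\,(\Gm_n^*)^{p/(p+2)}\Big).
\end{equation}
In particular, $\mathcal V_n\le C(\Gm_n^*)^{1/2}$. If $\mu_1=\dots=\mu_n$ and $\nu_1=\dots=\nu_n$, then $\mathcal V_n\le C\,\Gm_n^*$.
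\end{thm}

{\it Proof.}
Normalize $B_n=1$. Let $X_j$ have law $\mu_j$, and let $\bar X_j$ be the point of $[-1/12,1/12]$ nearest to $X_j$. Then $D(\mu_j,1/6)\ge72\operatorname{Var}\bar X_j$. By Minkowski's inequality,
$$
\Big(\sumn\operatorname{Var}\bar X_j\Big)^{1/2}\ge1-\Ld_n(1/12)^{1/2}\ge\frac12.
$$
So Theorem~\ref{main} applies with $a=1/6$.

To bound the tail, truncate each $\mu_j$ to $[-T,T]$, where $T\ge2$. The absolute values of the truncated means sum to at most $1/T$. For bounded, centered, free self-adjoint variables, Voiculescu's inequality \cite{V86} states that
$$
\Big\|\sum_jY_j\Big\|\le\max_j\|Y_j\|+2\Big(\sum_j\operatorname{Var}Y_j\Big)^{1/2}.
$$
Hence the free sum of the truncations has norm at most $2T+2+1/T\le4T$. By Proposition~\ref{BV},
$$
(\bp_{j=1}^n\mu_j)([-4T,4T]^c)\le2\sumn\mu_j([-T,T]^c)\le2L_{p,n}T^{-p}.
$$
Now \eqref{gen} with $b=0$ and $R=24T$ gives $\mathcal V_n\le8L_{p,n}T^{-p}+CT^2\Gm_n^*$. The choice $T=\max\{2,(L_{p,n}/\Gm_n^*)^{1/(p+2)}\}$ proves \eqref{p}. The second assertion follows because $L_{2,n}=1$. For the last one, use \eqref{iid} with $p=2$ and $T=2\Gm_n^{-1/2}$. \qed

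\section{Optimality of the rates}

In the examples below, part of the law of the sum is concentrated on many short intervals separated by gaps. Truncating one atom shifts each interval into a gap.

\begin{thm}\label{lower}
There is an absolute $c>0$ with the following property. Let $p\ge2$, let $\ep>0$ be sufficiently small (depending on $p$), and put $\ep^*=\ep\log(1/\ep)$. In each case below there are $n$, centered compactly supported measures $\mu_1,\dots,\mu_n$, and their truncations $\nu_j$ to a common interval $[-T,T]$, such that $\Gm_n=\ep$ and:
\begin{enumerate}[\rm(i)]
\item $\Ld_n(1/12)\le1/4$, $L_{p,n}\le1$, and $\mathcal V_n\ge c\,(\ep^*)^{p/(p+2)}$;
\item $\Ld_n(1/12)\le1/4$, $L_{p,n}\le1$, $\mu_1=\dots=\mu_n$, and $\mathcal V_n\ge c\,\ep^*$;
\item $\sumn D(\mu_j,1/4)\ge18$, $\mu_1=\dots=\mu_n$, and $\mathcal V_n\ge c$.
\end{enumerate}
\end{thm}

{\it Proof.}
{\it Step 1: two limit laws.} In cases (i) and (ii), let
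$$
t=(\ep^*)^{-1/(p+2)},\qquad u(\xi)=t\big(1-2\sqrt{\ep\xi}\big),\qquad\mathcal K=\Z\cap[\ep^{-3/4},\ep^{-7/8}].
$$
Note that $t\to\infty$ and $t^2\le\ep^{-1/2}$. In case (iii), let
$$
u(\xi)=\ep^{-1}\exp(2\ep^{-1}-2\ep\xi),\qquad t=u(0)/\ep,\qquad\mathcal K=\Z\cap[1,\ep^{-2}].
$$
For an absolute $\dl\in(0,1)$ to be chosen, put
$$
s_k=u(k),\qquad c_k=\dl\,u'(k)^2,\qquad\Sigma(w)=\sum_{k\in\mathcal K}\frac{c_k}{w-s_k}.
$$
Let $m_k=c_k$ in case (i), and $m_k=c_k/s_k^2$ otherwise. Put $\Pi_0=\sum_km_k\dl_{s_k}$ and $M=\sum_km_k$. As $\ep\to0$, in the three cases respectively,
\begin{equation}\label{M}
M\sim\frac\dl8t^2\ep^*=\frac\dl8(\ep^*)^{p/(p+2)},\qquad M\sim\frac\dl8\ep^*,\qquad M\to4\dl.
\end{equation}

Let $\pi[\Pi]$ be the free compound Poisson law with Voiculescu transform $\int\frac{sw}{w-s}\Pi(ds)$. For $\theta=0,1$, define $\rho_\theta=\ld\bp\sigma_\theta$, where
\begin{align*}
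\ld&=(1-M)\dl_0+\Pi_0,&\sigma_\theta&=\mu_w\bp\pi[\theta\ep\dl_t]&&\text{in case (i)},\\
\ld&=\dl_0,&\sigma_\theta&=\mu_w\bp\pi[\Pi_0+\theta\ep\dl_t]&&\text{in cases (ii), (iii)}.
\end{align*}
We shall prove that $\dtv(\rho_0,\rho_1)\ge M$.

Let $\varphi_\theta$ be the Voiculescu transform of $\sigma_\theta$, and put $H_\theta(w)=w+\varphi_\theta(F_\ld(w))$. These are real rational functions, and
$$
H_0(w)=w+\frac{c'}w+\Sigma(w)+\text{const},\qquad
H_1(w)-H_0(w)=\frac{\ep t}{1-tG_\ld(w)},
$$
with $0<c'\le1$.

We locate the gaps by Biane's method \cite{B97}. By subordination, $G_{\rho_\theta}=G_\ld\circ\om_\theta$, where $H_\theta(\om_\theta(z))=z$. The self-map $w\mapsto z-\varphi_\theta(F_\ld(w))$ of $\Cp$ has at most one fixed point. Hence $\om_\theta(H_\theta(w))=w$ whenever $w$ and $H_\theta(w)$ both lie in $\Cp$. Suppose that $w$ is real, that $G_\ld$ and $H_\theta$ are analytic at $w$, and that $H_\theta'(w)>0$. Then $\om_\theta$ continues analytically to $H_\theta(w)$ as the local inverse of $H_\theta$, and therefore
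\begin{equation}\label{gap}
H_\theta(w)\notin\operatorname{supp}\rho_\theta.
\end{equation}

\medskip
{\it Step 2: estimates between the poles.} Call $w=u(\xi)$ \emph{good} if $0.1\le|\xi-k|\le0.9$ for some $k\in\mathcal K$. Uniformly over good points, $w\to\infty$ and $u'(\xi)\sim u'(k)$ as $\ep\to0$. We claim that also, uniformly,
\begin{equation}\label{good}
|\Sigma'(w)|\le C\dl,\qquad(H_1-H_0)(w)\sim\tfrac12u'(k),\qquad(H_1-H_0)'(w)\to0.
\end{equation}

In cases (i) and (ii), split the following sums into the ranges $l<\xi/2$, $\xi/2\le l\le2\xi$ and $l>2\xi$. This gives
$$
|\Sigma'(w)|=\frac\dl4\sum_{l\in\mathcal K}\frac1{l(\sqrt l-\sqrt\xi)^2}\le C\dl,\qquad
|\Sigma(w)|\le\sum_{l\in\mathcal K}\frac{t\sqrt\ep}{l|\sqrt l-\sqrt\xi|}\le Ct\sqrt{\frac\ep\xi}\log\frac1\ep.
$$
Thus $t|\Sigma(w)|/\sqrt{\ep\xi}\le C\ep^{1/4}\log(1/\ep)\to0$. Also $M\le\ep^{1/2}\log(1/\ep)=o(\sqrt{\ep\xi})$. In both cases, then,
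$$
1-tG_\ld(w)\sim\frac{w-t}w\sim-2\sqrt{\ep\xi},\qquad|G_\ld'(w)|\le C.
$$
It follows that $(H_1-H_0)(w)\sim-\frac t2\sqrt{\ep/\xi}=\frac12u'(\xi)$ and $|(H_1-H_0)'(w)|\le Ct^2/\xi\to0$.

In case (iii), the inequality $|1-e^x|^{-1}\le1+1/|x|$ gives
$$
|\Sigma'(w)|=4\dl\ep^2\sum_{l\in\mathcal K}\big(1-e^{2\ep(l-\xi)}\big)^{-2}\le C\dl.
$$
Since $w\le\ep t$, we have $(H_1-H_0)(w)=\ep tw/(w-t)\sim-\ep w=\frac12u'(\xi)$ and $(H_1-H_0)'(w)\sim-\ep$. This proves \eqref{good}.

Fix $\dl$ so that $|\Sigma'|\le1/20$ at good points. By the Cauchy--Schwarz inequality, the difference quotients of $\Sigma$ between good points obey the same bound. For small $\ep$, those of $H_0$ therefore lie in $[0.9,1.1]$, and $H_0',H_1'>0$ at all good points.

\medskip
{\it Step 3: the displaced mass.} For $k\in\mathcal K$ let $w^-=u(k+0.1)$, $w^+=u(k-0.1)$ and $w^{++}=u(k-0.9)$. Then $w^-<s_k<w^+<w^{++}$, and
$$
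0<H_0(w^+)-H_0(w^-)<0.3|u'(k)|,\qquad H_0(w^{++})-H_0(w^+)>0.7|u'(k)|.
$$
The intervals $E_k=[H_0(w^-),H_0(w^+)]$ are pairwise disjoint. Since $u'(k)<0$, \eqref{good} gives
$$
H_1(w^+)<H_0(w^-)<H_0(w^+)<H_1(w^{++}).
$$
All points of $[w^+,w^{++}]$ are good, so $\rho_1(E_k)=0$ by \eqref{gap}.

The endpoints of $E_k$ lie outside $\operatorname{supp}\rho_0$. Integrate $G_{\rho_0}$ over the circle with diameter $E_k$ and substitute $w=\om_0(z)$. The image contour meets the real axis only at $w^\pm$, so
$$
\rho_0(E_k)=\operatorname*{Res}_{w=s_k}G_\ld(w)H_0'(w)=m_k.
$$
Indeed, in case (i) the function is $G_\ld+(G_\ld^2/2)'$, with residue $c_k$. In the other cases it is $H_0'(w)/w$, with residue $c_k/s_k^2$. Hence $\dtv(\rho_0,\rho_1)\ge M$.

\medskip
{\it Step 4: finite sums.} Let $\Pi=\ep\dl_t$ in case (i), and $\Pi=\Pi_0+\ep\dl_t$ otherwise. Take $N$ summands with law
$$
\Big(1-\frac{\Pi(\R)}N\Big)\frac{\dl_{e_N-N^{-1/2}}+\dl_{e_N+N^{-1/2}}}2+\frac\Pi N,
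\qquad e_N=-\frac{\int s\,\Pi(ds)}{N-\Pi(\R)}.
$$
This law is centered. In case (i), add one more summand, whose law is $\ld$ translated to have mean zero. Choose $T$ with $\max_ks_k<T<t$. For large $N$, truncation to $[-T,T]$ moves only the atoms at $t$, so $\Gm_n=\ep$.

Let $N\to\infty$ with $\ep$ fixed. The $l$th free cumulant of the sum of the $N$ identical summands has the same limit as $N$ times their $l$th moment \cite[Lecture 13]{NS06}. Hence $\bp_j\mu_j$ and $\bp_j\nu_j$ converge weakly to $\rho_1$ and $\rho_0$, both translated by the same constant. Total variation is lower semicontinuous under weak convergence, so $\mathcal V_n\ge M/2$ for large $N$. By \eqref{M}, this gives the three lower bounds.

It remains to check the side conditions. In cases (i) and (ii), \eqref{M} shows that $(M+\ep)t^p\le1/4$ for small $\ep$, and that the mean of $\ld$ is at most $Mt\le1/12$. For large $N$ we have $B_n\ge1$. The atoms outside $[-1/12,1/12]$ then have total mass $M+\ep$ and lie in $[0,t]$. Thus $\Ld_n(1/12)\le1/4$, and $L_{p,n}\le1$ for large $N$ if $p>2$. For $p=2$ we have $L_{2,n}=1$. In case (iii), the two central atoms alone give $\liminf_N\sum_jD(\mu_j,1/4)\ge32$. \qed

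\medskip
Parts (i) and (ii), together with Theorem~\ref{moments}, establish the table in the Introduction; its first row is the case $p=2$. Part (iii) shows that the dependence on $R$ cannot be removed from \eqref{iid}.

\begin{thebibliography}{99}
\bibitem{BES16} Z. Bao, L. Erd\H os and K. Schnelli, Local stability of the free additive convolution, {\it J. Funct. Anal.} {\bf 271} (2016), 672--719.
\bibitem{BB07} S. T. Belinschi and H. Bercovici, A new approach to subordination results in free probability, {\it J. Anal. Math.} {\bf 101} (2007), 357--365.
\bibitem{BBH} S. T. Belinschi, H. Bercovici and C.-W. Ho, On the convergence of Denjoy--Wolff points, arXiv:2203.16728.
\bibitem{BS12} S. T. Belinschi and D. Shlyakhtenko, Free probability of type B: analytic interpretation and applications, {\it Amer. J. Math.} {\bf 134} (2012), 193--234.
\bibitem{BV93} H. Bercovici and D. Voiculescu, Free convolution of measures with unbounded support, {\it Indiana Univ. Math. J.} {\bf 42} (1993), 733--773.
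\bibitem{BV98} H. Bercovici and D. Voiculescu, Regularity questions for free convolution, {\it Oper. Theory Adv. Appl.} {\bf 104} (1998), 37--47.
\bibitem{B97} P. Biane, On the free convolution with a semi-circular distribution, {\it Indiana Univ. Math. J.} {\bf 46} (1997), 705--718.
\bibitem{B98} P. Biane, Processes with free increments, {\it Math. Z.} {\bf 227} (1998), 143--174.
\bibitem{F83} B. Brown Flinn, Hyperbolic convexity and level sets of analytic functions, {\it Indiana Univ. Math. J.} {\bf 32} (1983), 831--841.
\bibitem{CG08} G. P. Chistyakov and F. G\"otze, Limit theorems in free probability theory. I, {\it Ann. Probab.} {\bf 36} (2008), 54--90.
\bibitem{K13} V. Kargin, An inequality for the distance between densities of free convolutions, {\it Ann. Probab.} {\bf 41} (2013), 3241--3260.
\bibitem{LT09} C. Liaw and S. Treil, Rank one perturbations and singular integral operators, {\it J. Funct. Anal.} {\bf 257} (2009), 1947--1975.
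\bibitem{MS23} M. Maejima and N. Sakuma, Rates of convergence in the free central limit theorem, {\it Statist. Probab. Lett.} {\bf 197} (2023), 109802.
\bibitem{MS26} M. Maejima and N. Sakuma, The Berry--Esseen estimate in the free central limit theorem, arXiv:2608.05866.
\bibitem{N24} L. Neufeld, Weighted sums and Berry--Esseen type estimates in free probability theory, {\it Probab. Theory Related Fields} {\bf 190} (2024), 803--879.
\bibitem{N25} L. Neufeld, A new Berry--Esseen-type estimate in the free central limit theorem, arXiv:2503.23403.
\bibitem{NS06} A. Nica and R. Speicher, {\it Lectures on the Combinatorics of Free Probability}, Cambridge University Press, 2006.
\bibitem{S07} A. Yu. Solynin, Hyperbolic convexity and the analytic fixed point function, {\it Proc. Amer. Math. Soc.} {\bf 135} (2007), 1181--1186.
\bibitem{V86} D. Voiculescu, Addition of certain non-commuting random variables, {\it J. Funct. Anal.} {\bf 66} (1986), 323--346.
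\end{thebibliography}

\end{document}
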